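# The Complexity of Topological Inference When the Homotopy Type Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the homeomorphism types of submanifolds of $\mathbb R^k$, of reach at least 1 and diameter at most $D$, that are homotopy equivalent to a given closed simply connected manifold $X$ of dimension $d\ge5$. Here $k\ge 2d+1$ is fixed. If $X$ is formal and its Pontryagin numbers vanish (as they must unless $4\mid d$), the count is either bounded or $\exp(\Theta(D^k))$, and the Betti numbers decide which. The second alternative is the order of growth for all $d$-manifolds together. Without the condition on Pontryagin numbers, polynomial growth also occurs. For $\mathbb{CP}^n$, $n\ge3$, the growth is exponential when $n$ is odd and at most polynomial when $n$ is even.

**Keywords** Inference · Description complexity · Reach · Surgery · Pontryagin classes · Formality

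**Mathematics Subject Classification** Primary 57R65 · 53C23 · Secondary 55P62 · 62R40

A sufficiently dense sample of a submanifold of Euclidean space determines its homotopy type [14], and most of the invariants that are computed from data are homotopy invariants. This paper asks how much remains to be learned once the homotopy type is known.

Weinberger [21] measured the difficulty of inference problems by counting their possible answers. For $d\ge3$, he found $\exp(\Theta(D^k))$ topological types among the $d$-manifolds of reach 1 and diameter $D$ in $\mathbb R^k$. His examples are aspherical and are told apart by their fundamental groups, and he associates the rapid growth with the non-abelian character of the problem. One might therefore hope that little ambiguity is left in a known, simply connected homotopy type. There, in dimension at least five, a manifold is determined up to finitely many possibilities by its Pontryagin classes, and these are represented by forms that are bounded in terms of the reach.

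We show that, for $k\ge2d+1$, the lower bound $\exp(cD^k)$ already holds inside a single homotopy type as simple as $S^2\times S^4$. For simply connected formal manifolds of dimension at least five with vanishing Pontryagin numbers, it holds in *every* homotopy type that contains infinitely many manifolds. The reason is that the divisibility of a Pontryagin class, unlike a Pontryagin number, can be exponentially large in the volume. We find a hypersurface with a diffeomorphism that expands a suitable cohomology class. Conjugating one fixed modification of the manifold by powers of this diffeomorphism lets us write a Pontryagin class in positional notation, at bounded cost per digit.

The closest quantitative work is that of Lim and Weinberger [12], who count homotopy lens spaces of bounded geometry and find polynomial growth in the volume. Crowley and Macko [6] study the qualitative question of when a homotopy type contains infinitely many manifolds. Auckly [1] finds $n^{c\sqrt[3]{n}}$ smooth structures on the K3 surface of complexity at most $n$, for a different notion of complexity. We know of no earlier superpolynomial lower bound for homeomorphism types within a simply connected homotopy type.

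Three borrowed ideas enter the construction of the hypersurface: Browder's exchange of handles [4], algebraic models of embeddings in the style of Lambrechts and Stanley [11], and the use of quadratic units to make hyperbolic automorphisms, as in the Anosov nilmanifolds of Borel and Smale [16].

Section 1 contains the statements and Sect. 2 the proofs. Section 3 discusses what they mean for inference and what is left open.

## 1 Statement of Results

Manifolds are smooth, and homology and cohomology have rational coefficients unless otherwise indicated. Throughout, $X$ is a closed simply connected $d$-manifold and $k\ge2d+1$. The positive constants $c,C$ may depend on $X$ and $k$, and $D$ is sufficiently large.

Let $T_X(D)$ be the number of homeomorphism types of closed submanifolds of $\mathbb R^k$ that have reach at least 1, have Euclidean diameter at most $D$, and are homotopy equivalent to $X$. We say that $X$ has *maximal growth* if
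$$\exp(cD^k)\le T_X(D)\le \exp(CD^k).$$
The upper bound always holds, even for diffeomorphism types and with no condition on the homotopy type [21, Proposition 1.2 and Remark 1.4]. The results of Sects. 1.1 and 1.2 also hold if one counts diffeomorphism types.

### 1.1 Problem 1: Vanishing Pontryagin Numbers

Recall that $X$ is *formal* if its algebra of rational differential forms is quasi-isomorphic to $H^*(X)$ with zero differential [17]. Compact Kähler manifolds and compact symmetric spaces are formal, as are products and connected sums of simply connected formal manifolds.

**Theorem 1.1** *Suppose that $d\ge5$, that $X$ is formal, and that all Pontryagin numbers of $X$ vanish. (The last condition is automatic if $4\nmid d$.)*

(a) *If $H^{4i}(X)=0$ whenever $0<4i<d$, then $T_X(D)$ is bounded.*

(b) *Otherwise $X$ has maximal growth.*

Part (a) is classical surgery theory, and the content is in (b). For example, $SU(n)$ has maximal growth for $n\ge4$. So does $S^4\times Y$, for every closed simply connected formal $Y$ of positive dimension.

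The theorem follows from a more general criterion. Write $\mathrm{ph}$ for the Pontryagin character, that is, the Chern character of the complexification, and $\mathrm{ph}_i$ for its component in degree $4i$.

**Proposition 1.2** *Suppose that $X$ is formal and that there is a nonzero class $\xi\in H^{4i}(X)$, $0<4i<d$, with*
$$\xi^2=0,\qquad \xi\, p_j(X)=0\ \text{ for all } j\ge1,\qquad \mathrm{ph}_i(X)\in\mathbb Q\,\xi .$$
*Then $X$ has maximal growth.*

In some cases formality is unnecessary.

**Proposition 1.3** *Let $q\in\{2,3\}$. If $d\ge6$, $d\equiv q \pmod 4$ and $H_q(X)\ne0$, then $X$ has maximal growth. In particular, for $d=5,6,7$, the count $T_X$ is bounded if $H^4(X)=0$, and $X$ has maximal growth otherwise.*

*Remark 1.4* In all these cases of maximal growth, the homeomorphism type takes on the order of $D^k$ bits to describe, even to someone who knows the homotopy type. There is also a bound on samples. Each manifold we construct has the property that any $cD^k$ of its points lie on another member of the family that is not homeomorphic to it.

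### 1.2 Problem 2: Projective Spaces

Nonzero Pontryagin numbers can change the answer completely.

**Proposition 1.5** *Let $X=\mathbb{CP}^n$ with $n\ge3$. If $n$ is odd, $X$ has maximal growth. If $n$ is even, and $e=(n-2)/4$, then*
$$c\,D^{k\lfloor e\rfloor}\le T_X(D)\le C\,D^{ke}(\log D)^{\lfloor e\rfloor}.$$

For $n\equiv2\pmod4$ this determines the degree of growth. Thus $\mathbb{CP}^6$ has between $cD^k$ and $CD^k\log D$ types, while $\mathbb{CP}^5$ and $\mathbb{CP}^7$ have $\exp(\Theta(D^k))$. The dividing line can be more delicate than parity.

**Proposition 1.6** *Let $X$ be a 3-connected 8-manifold. If some closed manifold homotopy equivalent to $X$ has $p_1\ne0$ and $p_1^2=0$, then $X$ has maximal growth. Otherwise $T_X(D)\le D^C$.*

*In particular, the connected sum of $a$ copies of $\mathbb{HP}^2$ and $b$ copies of $\overline{\mathbb{HP}}{}^2$ has maximal growth if $ab>0$ and $a\equiv b\pmod{672}$, and has at most polynomial growth in all other cases.*

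### 1.3 Problem 3: Smooth Structures

In dimension four the ambiguity persists even when the homeomorphism type is known. This is an easy consequence of the classification of elliptic surfaces.

**Proposition 1.7** *For $k\ge9$, the submanifolds of $\mathbb R^k$ of reach at least 1 and diameter at most $D$ that are homeomorphic to the K3 surface have $\exp(\Theta(D^k))$ diffeomorphism types.*

## 2 Proofs

### 2.1 Chains of Cobordisms

We use the simply connected surgery exact sequence [20], and in particular the following consequence. A *structure* on $Y$ is a homotopy equivalence $h:M\to Y$ from a closed manifold, up to homotopy and diffeomorphism of the source.

**(S)** *If $Y$ is closed and simply connected of dimension at least 5, then the number of structures with prescribed classes $(h^*)^{-1}p_j(M)\in H^{4j}(Y)$, $0<4j<\dim Y$, is bounded by a constant depending only on $Y$.*

Indeed, the signature theorem determines the top class, the homomorphism $[Y,G/O]\to H^*(Y)$ given by $\mathrm{ph}$ has finite kernel, and structures with the same normal invariant differ by a homotopy sphere.

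**Lemma 2.1** *Let $N$ be a closed simply connected formal manifold of dimension at least 5 whose rational Pontryagin classes vanish. Let $\theta$ be a graded algebra automorphism of $H^*(N)$ that carries some full lattice onto itself. Then a positive power of $\theta$ is induced by a diffeomorphism.*

*Proof* The homotopy classes of self-equivalences of $N_{\mathbb Q}$ are the rational points of a linear algebraic group, in which the self-equivalences of $N$ have arithmetic image [17, 22]. By formality, every automorphism of $H^*(N)$ comes from a self-equivalence of $N_{\mathbb Q}$ [17, Sect. 12]. Surjective morphisms of algebraic groups over $\mathbb Q$ take arithmetic subgroups to arithmetic subgroups [2]. Hence a power of $\theta$ is induced by a self-equivalence $g$ of $N$. By (S), two of the maps $g^a:N\to N$ represent the same structure. So a positive power of $g$ is homotopic to a diffeomorphism. ∎

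By a *cobordism* we mean a compact $d$-manifold with parametrized incoming and outgoing boundaries, either of which may be empty. A *chain of length $\ell$* is a closed manifold obtained by composing $\ell$ cobordisms in sequence.

**Lemma 2.2** *Fix a finite list of cobordisms. Every chain of length $\ell$ made from the list embeds in $\mathbb R^k$ with reach at least 1, volume $O(\ell)$ and diameter $O(\ell^{1/k})$.*

*Proof* Embed each boundary manifold in the interior of a small ball $O\subset\mathbb R^{k-1}$. Since $k\ge2d+1$, these embeddings extend to embeddings of the cobordisms in $\operatorname{int}O\times[0,1]$ that are products near the ends.

In a cubical grid of side $\lceil\ell^{1/k}\rceil$, choose a path of $\ell$ distinct unit cubes, with consecutive cubes sharing a facet. Run a tube $O\times[0,\ell]$ along the path, using in each cube one of finitely many straight or elbow-shaped models. Place the $j$th cobordism in the $j$th section of the tube.

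The reach of the resulting manifold $M$ is
$$\inf_{x\ne y\in M}\frac{|y-x|^2}{2\operatorname{dist}(y-x,T_xM)}$$
by [8, Theorem 4.18]. Pairs at distance at least 1 contribute at least $1/2$. Up to translation, all other pairs lie in finitely many compact pieces of smooth embedded manifolds. So the reach is bounded below independently of the chain, and a fixed dilation finishes the proof. ∎

Suppose now that $d\ge6$ and that $X=X_-\cup_NX_+$ is split along a closed simply connected hypersurface. Write $\delta:H^{*-1}(N)\to H^*(X)$ for the Mayer–Vietoris map.

**Lemma 2.3** *Let $\eta\in H^{4i-1}(N)$, where $0<4i<d$. There are an integer $m\ne0$ and a homotopy equivalence $W\to N\times[0,1]$, which is a diffeomorphism on the boundary, with the following property. Take disjoint parallel collars of $N$ in $X$, parametrized by diffeomorphisms $\phi_j^{-1}$ of $N$, and replace each by $W$. The resulting homotopy equivalence $h:M\to X$ satisfies, in degrees less than $d$,*
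$$\mathrm{ph}(M)=h^*\Big(\mathrm{ph}(X)+m\sum_j\delta(\phi_j^*\eta)\Big).$$

*Proof* The normal invariants of $N\times[0,1]$ relative to its boundary form an abelian group under stacking. The Pontryagin character of the difference of stable tangent bundles identifies this group rationally with
$$\bigoplus_{j>0} H^{4j}(N\times[0,1],\partial)\cong\bigoplus_{j>0} H^{4j-1}(N).$$
The surgery obstruction is a homomorphism to $L_d(\mathbb Z)$. This group is finite unless $4\mid d$. In that case it is $\mathbb Z$, and the obstruction is nonzero on the image of $\pi_d(G/O)$, which contributes to $\mathrm{ph}$ only in degree $d$.

So a nonzero multiple $m\eta$, corrected in degree $d$ if necessary, is the character of a normal invariant with zero obstruction. Surgery produces $W$. After gluing, the stable tangent bundle of $M$ is the pullback of $TX$ plus the difference bundles of the collars, each extended by zero. The formula follows from the additivity of $\mathrm{ph}$. ∎

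**Lemma 2.4** *Let $0\ne\xi\in H^{4i}(X)$, with $0<4i<d$ and $\mathrm{ph}_i(X)\in\mathbb Q\xi$. Suppose that a diffeomorphism $\psi$ of $N$ and a class $\eta\in H^{4i-1}(N)$ satisfy*
$$\delta\big((\psi^j)^*\eta\big)=t_j\xi,\qquad t_{j+1}\ge2t_j>0\qquad(j\ge1).$$
*Then $X$ has maximal growth.*

*Proof* Divide a collar of $N$ into consecutive collars numbered $0,\dots,2\ell$, and parametrize the $j$th by $\psi^{-\min(j,2\ell-j)}$. For $S\subset\{1,\dots,\ell\}$, let $M_S$ be obtained by replacing the collars numbered by $S$ with $W$.

Consecutive pieces are glued by $\psi$, $\psi^{-1}$ or the identity. Thus $M_S$ is a chain of length $2\ell+3$ made from a list that depends on neither $S$ nor $\ell$. It is homotopy equivalent to $X$. Writing $\mathrm{ph}_i(X)=t\xi$, we have
$$\mathrm{ph}_i(M_S)=\Big(t+m\sum_{j\in S}t_j\Big)h^*\xi .$$

By the topological invariance of rational Pontryagin classes [15], the cyclic subgroup
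$$\langle \mathrm{ph}_i(M_S),H_{4i}(M_S;\mathbb Z)\rangle\subset\mathbb Q$$
is a homeomorphism invariant. It determines $|t+m\sum_{j\in S}t_j|$. The subset sums of the $t_j$ are distinct, so each homeomorphism type occurs at most twice among the $2^\ell$ manifolds $M_S$. Lemma 2.2 allows $\ell=\lfloor cD^k\rfloor$. ∎

If we use the same tube for all $S$, the choice of whether $j\in S$ affects only the interior of one cube. Any $\ell-2$ points of $M_S$ miss two of these interiors, and so lie on four members of the family. This proves Remark 1.4.

### 2.2 Vanishing Pontryagin Numbers

We begin with the case in which the hypersurface can be seen directly.

*Proof of Proposition 1.3* Put $4i=d-q$. Let $\xi=\mathrm{ph}_i(X)$ if this is nonzero, and let $\xi$ be any nonzero class of degree $4i$ otherwise. The Hurewicz map is onto in degrees 2 and 3, the group $\pi_{q-1}SO(d-q)$ is finite, and $2q<d$. Hence a nonzero multiple of the Poincaré dual of $\xi$ is represented by an embedded $q$-sphere with trivial normal bundle.

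Join its tubular neighborhood by a 1-handle to that of a small standard $q$-sphere. The boundary is
$$N=(S^q\times S^{4i-1})\,\#\,(S^q\times S^{4i-1}),$$
which is formal and stably parallelizable. Let $\eta_1,\eta_2\in H^{4i-1}(N)$ be Poincaré dual to the two $q$-spheres. With suitable signs, $\delta\eta_1$ is a positive multiple of $\xi$, and $\delta\eta_2=0$.

Let $\theta$ act on $\eta_1,\eta_2$ by $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and contragrediently on the complementary classes. The upper left entry at least doubles from each power of this matrix to the next, so Lemmas 2.1 and 2.4 apply with $\eta=\eta_1$. The last assertion of the proposition follows from Poincaré duality and (S). ∎

In general the dual of $\xi$ is not spherical, and it may have codimension as low as four. We therefore design the cohomology of the hypersurface first, and then find it inside $X$.

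*Proof of Proposition 1.2* Write $H=H^*(X)$ and $q=d-4i$, and let $\int$ denote evaluation on $[X]$. Since $H^q\ne0$ and $H^1=0$, we have $2\le q\le d-4$.

**Step 1: the algebra.** Let $R=H/\{h:\xi h=0\}$, and write $\bar h$ for the class of $h$. This algebra vanishes above degree $q$. Let $K=\mathbb Q(\sqrt2)$, and form the graded $\mathbb Q$-algebra
$$A=\mathbb Q\oplus(R^{>0}\otimes_{\mathbb Q} K)\oplus H^2 .$$
The last summand lies in degree 2 and has zero product with all elements of positive degree. Define a unital algebra map $\rho:H\to A$ by $\rho(h)=(\bar h\otimes1,h)$ in degree 2, and $\rho(h)=\bar h\otimes 1$ in higher degrees. It is injective in degree 2. In degrees above 2, $\rho(h)=0$ exactly when $\xi h=0$. In particular,
$$\rho(\xi)=0,\qquad \rho(p_j(X))=0\quad (j\geq 1). \tag{1}$$

Let $J^r=\operatorname{Hom}(A^{d-1-r},\mathbb Q)$. This is a right $A$-module by $(\varphi a)(b)=\varphi(ab)$, and a bimodule by the usual sign rule. It vanishes below degree 3. Poincaré duality defines a right $H$-linear map $\gamma:J\to H$ of degree one by
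$$\int\gamma(\varphi)\,h=\varphi(\rho(h)).$$
By (1), $\int\gamma(\varphi)\xi h=0$ for all $h$, so $\xi\gamma(\varphi)=0$. Since $\gamma(\varphi)$ has degree at least 4, it follows that
$$\rho\gamma=0. \tag{2}$$

Form the graded commutative algebras
$$P=A\oplus J,\qquad B=H\oplus J,\qquad\text{with } J\cdot J=0 .$$
The algebra $P$ satisfies Poincaré duality in dimension $d-1$. Give $H$, $A$ and $P$ the zero differential. Give $B$ the differential that is $\gamma$ on $J$ and zero on $H$. The Leibniz rule holds for $J\cdot H$ by linearity of $\gamma$, and for $J\cdot J$ by (2). By (2) again, $\rho\oplus1:B\to P$ is a map of differential algebras. We obtain a commutative square
$$\begin{array}{ccc}H&\longrightarrow&B\\ \downarrow&&\downarrow\\ A&\longrightarrow&P\end{array}$$
whose associated sequence
$$0\to H\to A\oplus B\to P\to0 \tag{3}$$
is exact. Up to an overall sign, which we suppress, its connecting map is zero on $A$ and $\gamma$ on $J$.

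Let $\varepsilon=3+2\sqrt2$, a unit of norm one. Let $\theta$ multiply $R^r\otimes K$ by $\varepsilon^{-r}$ for $r>0$, and fix the other two summands of $A$. Extend it to $P$ by $\varphi\mapsto\varphi\circ\theta^{-1}$ on $J$. This is an algebra automorphism that fixes $P^{d-1}$. It preserves a lattice, because $\varepsilon$ is a unit of $\mathbb Z[\sqrt2]$.

For $a\in K$, define $\eta_a\in J^{4i-1}=\operatorname{Hom}(A^q,\mathbb Q)$ by
$$\eta_a(\bar h\otimes b)=\operatorname{tr}_{K/\mathbb Q}(ab)\int\xi h,$$
and by zero on the extra summand $H^2$ if $q=2$. Then $\gamma(\eta_a)=\operatorname{tr}(a)\,\xi$ and $\theta\eta_a=\eta_{a\varepsilon^q}$. Hence
$$\gamma(\theta^j\eta_1)=(\varepsilon^{qj}+\varepsilon^{-qj})\,\xi. \tag{4}$$

**Step 2: a first hypersurface.** All four algebras are connected, vanish in degree 1, and are finite dimensional. Take functorial cofibrant replacements and apply spatial realization [3, 17]. This gives a commutative square of simply connected rational spaces
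$$E_0\to E_\pm\to X_{\mathbb Q},$$
in which $E_0,E_+,E_-$ have models $P,A,B$. Formality of $X$ is used here, to identify the realization of $H$ with $X_{\mathbb Q}$.

Replace $E_\pm$ by mapping cylinders and put $Z=E_-\cup_{E_0}E_+$. By (3) and the five lemma, $Z\to X_{\mathbb Q}$ is a cohomology isomorphism of simply connected rational spaces, and hence an equivalence. So there is a rational equivalence $f:X\to Z$. By transversality we may assume that $X=X_-\cup_NX_+$ for a closed hypersurface $N$, with $f(X_\pm)\subset E_\pm$ and $f(N)\subset E_0$.

For any such splitting, naturality of the Mayer–Vietoris sequence gives
$$\delta f^*\varphi=\gamma(\varphi)\quad(\varphi\in J),\qquad h|_N=f^*\rho(h)\quad(h\in H). \tag{5}$$
Since $\gamma$ is nonzero on $J^{d-1}$, the map $f^*:P\to H^*(N)$ is nonzero in the top degree. Poincaré duality in $P$ then shows that $f^*$ is injective.

**Step 3: exchanging handles.** Put $s=\lfloor(d-1)/2\rfloor\ge2$. We will arrange that $N$ is simply connected and that $H_r(E_0,N)=0$ for $r\le s$. Relative groups here are those of the mapping cylinders of $f$.

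The basic move is the following. Suppose that a properly embedded disk $(\Delta^r,\partial\Delta^r)\subset(X_+,N)$ has image in $E_+$ that can be deformed into $E_0$ relative to its boundary. By homotopy extension, deform $f|X_+$, relative to $N$, until a tubular neighborhood of the disk maps into $E_0$. Then transfer this handle from $X_+$ to $X_-$. The result is again a splitting as in Step 2. The same move is available with the signs reversed.

The maps $H^2(E_\pm)\to H^2(E_0)$ are injective, since $A\subset P$, $H^2(B)=H^2$, and $\rho$ is injective in degree 2. The spaces are rational and simply connected, so the pairs $(E_\pm,E_0)$ are 2-connected. Every properly embedded arc or 2-disk can therefore be exchanged.

If $N$ is disconnected, some component of $X_+$ or $X_-$ has two boundary components. Exchanging an arc between them reduces the number of components of $N$. Once $N$ is connected, choose finitely many disjoint loops that normally generate $\pi_1N$. They bound disjoint embedded disks in $X$, transverse to $N$. Exchange innermost subdisks one at a time. Each exchange replaces $\pi_1N$ by a quotient, and eventually all the chosen loops are killed. Now $N$ is simply connected, and so are $X_\pm$ by van Kampen's theorem. Since $f^*$ is injective, $H_r(E_0,N)=0$ for $r\le2$.

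Because $H_*(Z,X)=0$, we have in every degree
$$H_r(E_0,N)\cong H_r(E_+,X_+)\oplus H_r(E_-,X_-). \tag{6}$$
Suppose that the first nonzero group occurs in degree $r$, with $3\le r\le s$. The two cases being symmetric, assume that the second summand is nonzero, and take $z\ne0$ in it.

The rational relative Hurewicz theorem applies in degree $r$ to all three pairs. So a nonzero multiple of $z$ is represented by an element of $\pi_r(E_0,N)$ whose image in $\pi_r(E_+,X_+)$ is zero. A nullhomotopy provides a disk $(\Delta^r,\partial\Delta^r)\to(X_+,N)$, together with a deformation of its image, relative to the boundary, to a disk in $E_0$ representing that element. Since $2r<d$, we may take the disk to be embedded. Exchange it.

The new $X_-$ is the old one with an $r$-handle attached. This replaces $H_r(E_-,X_-)$ by its quotient by $z$ and leaves the lower groups zero. The old $X_+$ is the new one with a $(d-r)$-handle attached. As $d-r>r$, the groups $H_j(E_+,X_+)$ are unchanged for $j\le r$. Since $r$ and $d-r$ are both at least 3, the manifolds $N$ and $X_\pm$ remain simply connected. By (6), the finite dimension of $H_r(E_0,N)$ has dropped. Finitely many exchanges complete the step.

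**Step 4: the diffeomorphism.** Identify $P$ with its image in $H^*(N)$, and write $H^*(N)=P\oplus U$, where $U$ is the orthogonal complement for the Poincaré pairing. By Step 3, $U$ vanishes below degree $s$. By duality it vanishes above degree $d-1-s\le s+1$.

Now $U$ is a $P$-submodule and $P^1=0$, so $P^{>0}\cdot U=0$. Also, $U\cdot U$ lies in the top degree, because $2s\ge d-2$ and $H^{d-2}(N)=0$. Since $\theta$ fixes the top degree, $\theta\oplus1_U$ is an algebra automorphism of $H^*(N)$. It preserves a lattice. The rational Pontryagin classes of $N$ are the restrictions of those of $X$, and they vanish by (1) and (5).

To apply Lemma 2.1, it remains to see that $N$ is formal. For a minimal model $\mathcal M$, write $\mathcal M(s)$ for the subalgebra generated in degrees at most $s$. We use the following result of Fernández and Muñoz [9, Lemma 2.7 and Theorem 3.1]: *a closed connected oriented manifold $N$ of dimension at most $2s+2$ is formal if there is a map of differential algebras $\mathcal M_N(s)\to(H^*(N),0)$ that sends each cocycle to its class.*

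Give the generators $U^s$ the zero differential, and map $\mathcal M_{E_0}(s)\otimes\Lambda(U^s)$ to the forms on $N$, using $f$ and closed representatives for $U^s$. On cohomology this is an isomorphism through degree $s$. In degree $s+1$, the cohomology of the source is that of $\mathcal M_{E_0}(s)$, which injects into $P^{s+1}$ and hence into $H^{s+1}(N)$. Therefore the source is $\mathcal M_N(s)$.

The model $P$ of $E_0$ has zero differential, so there is a map of differential algebras $\mathcal M_{E_0}\to P$ sending each cocycle to its class. Together with the inclusion of $U^s$, it defines a map $\mathcal M_N(s)\to H^*(N)$. By the Künneth theorem this map also sends each cocycle to its class. Thus $N$ is formal.

By Lemma 2.1, some power $(\theta\oplus1)^a$, $a\ge1$, is induced by a diffeomorphism $\psi$. Put $\lambda=\varepsilon^{qa}>5$. Equations (4) and (5) give
$$\delta\big((\psi^j)^*\eta_1\big)=(\lambda^j+\lambda^{-j})\,\xi,$$
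and Lemma 2.4 applies. ∎

*Proof of Theorem 1.1* Part (a) follows from (S). For (b), let $\Pi\subset H^*(X)$ be the subalgebra generated by the Pontryagin classes. By hypothesis $\Pi^d=0$.

Suppose first that $\Pi\ne\mathbb Q$, and let $4i$ be its highest nonzero degree. Take $\xi=\mathrm{ph}_i(X)$ if this is nonzero, and any nonzero element of $\Pi^{4i}$ otherwise. Then $\xi\cdot\Pi^{>0}=0$, so Proposition 1.2 applies.

If $\Pi=\mathbb Q$, we only need a nonzero class of square zero. Take the largest $4i<d$ with $H^{4i}(X)\ne0$. If $8i\ne d$, every class in this degree has square zero, by maximality. If $8i=d$, the intersection form has signature zero, and an indefinite unimodular form has an isotropic vector. ∎

### 2.3 Projective Spaces

Let $M\subset\mathbb R^k$ have reach at least 1 and diameter at most $D$. Its tubular neighborhood of radius $1/2$ has volume at least $c\operatorname{vol}M$, so $\operatorname{vol}M\le CD^k$. Its second fundamental form is bounded. By Chern–Weil theory, all its Pontryagin numbers therefore have absolute value at most some $V=O(D^k)$.

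*Proof of Proposition 1.5* The odd case follows from Theorem 1.1. Let $n=2r$, let $M\simeq\mathbb{CP}^n$ be as above, and write $p_j(M)=a_jx^{2j}$, where $x$ generates $H^2(M;\mathbb Z)$.

The class $w_2$ is a homotopy invariant, and $p_1\equiv w_2^2 \pmod 2$. So $a_1$ is odd, and in particular nonzero. The Pontryagin numbers $a_ja_1^{r-j}$ and $a_ja_{r-j}$ now give
$$|a_j|\le V,\qquad |a_ja_{r-j}|\le V\qquad(0<j<r).$$
There are $O(V\log V)$ choices for each pair $(a_j,a_{r-j})$ with $0<j<r/2$. If $r$ is even, there are $O(V^{1/2})$ choices for $a_{r/2}$. The number of pairs is $\lfloor (r-1)/2\rfloor=\lfloor e\rfloor$, so the upper bound follows from (S).

For the lower bound, let $N$ bound a tubular neighborhood of $\mathbb{CP}^{r-1}$. It is simply connected, and its two sides retract to $\mathbb{CP}^{r-1}$ and $\mathbb{CP}^r$. For each of the $\lfloor e\rfloor$ integers $i$ with $r/2<i<r$, the class $x^{2i}$ vanishes on both sides, so it equals $\delta\eta_i$ for some $\eta_i$. Let $W_i$ and $m_i$ be given by Lemma 2.3.

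Insert $u_i$ copies of each $W_i$, where $1\le u_i\le\ell$. This produces a chain of length $O(\ell)$ and adds $u_im_ix^{2i}$ to $\mathrm{ph}_i$. The generator $x$ is determined up to sign, so by [15] the resulting $\ell^{\lfloor e\rfloor}$ manifolds are pairwise non-homeomorphic. Now apply Lemma 2.2. ∎

*Proof of Proposition 1.6* A 3-connected 8-manifold is formal, by the result of [9] quoted above. So the first assertion is Proposition 1.2, applied to the manifold in the hypothesis with $\xi=p_1$.

For the rest we use the following classification [7, 19]. Associate to a closed oriented 3-connected 8-manifold its unimodular intersection lattice $L$ and the characteristic vector $\alpha=p_1/2\in L$.

- The pair $(L,\alpha)$ determines the manifold up to connected sum with a homotopy sphere.
- Such a pair occurs exactly when $\alpha^2\equiv\operatorname{sign}L\pmod{224}$.
- The oriented homotopy type is classified by $(L,\alpha\bmod24)$.

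If the hypothesis of the first assertion fails, every manifold we are counting has $\alpha=0$ or $0<|\alpha^2|\le V$. The first case contributes boundedly many types. For the second, it suffices to show that in each rank $r$ there are only polynomially many isomorphism classes of pairs $(L,v)$, where $L$ is an integral lattice, $0<|\det L|\le V$, and $0<|v^2|\le V$.

We use induction on $r$, the case $r=1$ being clear. The sublattice $\mathbb Zv\oplus v^\perp$ has index at most $V$, so $|\det v^\perp|\le V^3$. Hermite reduction [5, Chap. 9] gives a vector in $v^\perp$ whose square is nonzero and polynomially bounded in $V$. By induction there are polynomially many possibilities for $v^\perp$. Finally, a lattice of rank $r$ has at most $V^{r^2+1}$ overlattices of index at most $V$.

For the connected sum, $L$ is diagonal of signature $a-b$, and the relevant vectors satisfy $\alpha\equiv(1,\dots,1)\pmod{24}$. Each coordinate then has square congruent to 1 modulo 48. A nonzero isotropic $\alpha$ that occurs therefore forces $ab>0$, $48\mid a-b$ and $224\mid a-b$. The last two conditions say that $672\mid a-b$.

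Conversely, suppose that these conditions hold. In $(1,\dots,1)$, replace one coordinate of the positive part by $1+24t$ and one of the negative part by $1-24t$. Then $\alpha^2=a-b+96t$, which vanishes for the integer $t=(b-a)/96$. ∎

### 2.4 Smooth Structures

*Proof of Proposition 1.7* Remove a neighborhood $\Delta^2\times T^2$ of a regular fiber from an elliptic K3 surface with a cusp fiber, and reglue it by $g\in SL_3(\mathbb Z)$. The diffeomorphism type of the result depends only on the multiplicity $p=|g_{11}|$. For odd $p$ these manifolds are homeomorphic to K3 and pairwise non-diffeomorphic [10, Sects. 3.3 and 8.3].

The product of elementary matrices $e_{12}^{\,p-1}e_{21}$ has upper left entry $p$, and it has word length $O(\log p)$ in $SL_3(\mathbb Z)$ [13]. So the corresponding manifold is a chain of length $O(\log p)$, made from the two caps and the mapping cylinders of a finite generating set. By Lemma 2.2, all odd $p\le\exp(cD^k)$ occur. The upper bound is that of [21]. ∎

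## 3 Remarks

(1) When $X$ has maximal growth, computing *all* homotopy invariants reduces the number of bits needed to specify the manifold by at most a constant factor. The explosion found in [21] needs neither a fundamental group nor large Betti numbers. In particular, the test proposed there of comparing Betti numbers with volume does not detect it.

(2) Our examples have bounded curvature and injectivity radius bounded below. So the same homotopy types contain $\exp(cV)$ manifolds of bounded geometry and volume at most $V$. This contrasts with the polynomial count for homotopy lens spaces in [12].

(3) Some condition on the codimension is necessary. A closed hypersurface of Euclidean space is stably parallelizable, so by (S) a simply connected homotopy type of dimension at least five contains only finitely many hypersurfaces up to diffeomorphism. We have not tried to find the least admissible $k$.

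(4) Formality of $X$ enters only in Step 2. We do not know whether Theorem 1.1 holds without it beyond the cases covered by Proposition 1.3.

(5) When Pontryagin numbers do not vanish, the upper bounds come from counting integer solutions of the Chern–Weil inequalities, and Proposition 1.6 shows that the answer can depend on their arithmetic. We leave open whether growth strictly between polynomial and maximal occurs for some simply connected $X$, as well as the exact degree of growth for $\mathbb{CP}^n$ when $4\mid n$.
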